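\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{defn}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\med}{median}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\chA}{\hat{\mathcal{A}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\hg}{\hat g}
\newcommand{\tg}{\tilde g}
\newcommand{\ep}{\epsilon}
\newcommand{\pa}{\partial}

\title{Local variable selection in growing dimension:\\ a sharp threshold for the strong oracle property}
\author{Claude}
\date{Autonomous unpublished manuscript}

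\begin{document}
\maketitle

\begin{abstract}
We study regression on $d$ predictors when at most $s$ of them matter at any one point. Which ones matter may change from point to point, and their total number is unrestricted. For fixed $d$, Miller and Hall (2010) showed that local variable selection can have a strong oracle property, meaning that nothing is lost to first order through not knowing the relevant variables. We extend this property to growing $d$, and to an oracle that knows the relevant variables at every point. For $\beta$-smooth functions, $\beta>1$, the property is attainable at every rate-optimal bandwidth if and only if $\log d=o(n^{1/(2\beta+s)})$. The positive half is a uniform risk bound with leading constant one. It requires no lower bound on the nonzero derivatives and discards no part of the domain. In fixed dimension it gives an explicit gain over the oracle that knows only the globally relevant variables.
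\end{abstract}

\section{Introduction}

A smooth function of $d$ predictors can be estimated accurately only if $d$ is small or the function has further structure. The usual structural assumption is that a few predictors determine the response everywhere. A weaker assumption is that a few predictors matter at each point, with different ones taking over in different parts of the domain. Every predictor may then be relevant somewhere, so that global screening cannot remove any of them.

Miller and Hall (2010) studied selection of this local kind for local polynomial regression. They say that an estimator has the weak oracle property if it selects consistently and converges as fast as an estimator supplied with the correct variables. It has the strong oracle property if the two also agree to first order. Their main result, Theorem 3.4, states that their LABAVS algorithm has the strong property, and that local redundancy reduces its squared error by a further factor. The dimension and the regression function are fixed there, and the oracle removes only the globally redundant variables. The proof also sets aside a neighbourhood of the points where the relevant set changes. The authors identify uniform performance with increasing $d$ as a difficulty that they do not address.

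In this paper we determine how fast $d$ may increase. Suppose that the regression function has smoothness $\beta>1$ and at most $s$ nonzero partial derivatives at each point. Our oracle is told which these are. Where there are $s$ of them it fits a local polynomial in those variables, and elsewhere it is given the function itself. Provided that the boundary between these two regions is thin, a condition that cannot be deleted, we show that the oracle can be matched to first order at every rate-optimal bandwidth exactly when
\begin{equation}\label{eq:threshold}
\log d=o\big(n^{1/(2\beta+s)}\big).
\end{equation}
Within the region where $s$ variables are relevant, the relevant set may change arbitrarily often and the derivatives may be arbitrarily small.

The main obstacle is that the oracle's information cannot be recovered in this generality. Nor can we afford to try a separate set of variables in each smoothing window. With bandwidth $h$ that would take at least of order $h^{-s}$ bits, and choosing among so many rules costs as much as the oracle's whole risk. We show that a rule of $o(h^{-s})$ bits does as well as the oracle, although it need not agree with the oracle. The reason is that the regions on which different sets of $s$ variables are relevant are disjoint cylinders, and disjointness greatly restricts how cylinders can be arranged.

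Section 2 describes the model and the estimator, which differs from LABAVS. Section 3 states the results, ending with the characterisation (\ref{eq:threshold}) in Theorem \ref{th:main}. Section 4 works through two examples. All proofs are in the appendix.

Variable selection for local polynomials was considered by Lafferty and Wasserman (2008) and Bertin and Lecu\'e (2008), with one global set of relevant variables and $d$ at most logarithmic in $n$. For a global set and much larger $d$, Comminges and Dalalyan (2012) found conditions for consistent selection, and Yang and Tokdar (2015) found minimax rates. Ausset et al.\ (2020) estimate a gradient that is sparse at a given point, at a rate depending on $d$. Spatially varying structure is treated with trees by Jeong and Ro\v{c}kov\'a (2023), Xu, Ghosh and Tan (2026) and Xu, Cai and Tan (2026). Section \ref{se:compare} compares the closest of these results with ours.

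Several of our tools are borrowed. Fixing a small set of variables that meets every term of highest order is a standard device for Boolean functions; see Nisan and Szegedy (1994) and the survey by Buhrman and de Wolf (2002) for that subject. Our branching count is of the type used by Erd\H{o}s and Lov\'asz (1975) for intersecting families. Describing a large disjoint family approximately by a few of its members is the idea behind the container method of Kleitman and Winston (1982). We also use the decomposition of Hoeffding (1948) and its anchored version (Kuo et al., 2010), and we analyse least squares as do Cohen et al.\ (2013).

\section{Model and methodology}

\subsection{Model and definitions}

We observe independent and identically distributed pairs $(X_i,Y_i)$, $1\le i\le n$, with
\[
Y_i=g(X_i)+\ep_i,\qquad X_i=(X_i^{(1)},\ldots,X_i^{(d)})\in\cC=[0,1]^d.
\]
The law $P$ of $X_i$ is unknown, and $\|F\|^2=\int F^2\,dP$. For a set $S$ of coordinates, $x^S$ is the corresponding subvector of $x$. The integer $s\ge1$ and the numbers $\beta>1$ and $L>0$ are fixed, whereas $d\ge s$, $P$ and $g$ may depend on $n$. Put
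\[
p=\lceil\beta\rceil-1,\qquad \alpha=\min(\beta-1,1),\qquad h_0=n^{-1/(2\beta+s)},\qquad r_n=h_0^{2\beta}=(nh_0^s)^{-1}.
\]
Thus $r_n$ is the optimal rate for squared error with $s$ known variables (Stone, 1982).

The variables relevant at $x$ are $\cA(x)=\{j:\pa_jg(x)\ne0\}$. Let $\cG=\cG(L)$ consist of the functions $g$ on $\cC$ with the following properties.
\begin{enumerate}
\item The partial derivatives of orders $0,\ldots,p$ are continuous and bounded by $L$ in absolute value. Those of order $p$ change by at most $L|t|^{\beta-p}$ when one coordinate changes by $t$.
\item The partial derivatives up to order $s-1$ are continuous. No further bound on them is imposed, and the requirement is automatic if $s\le p+1$.
\item $|\cA(x)|\le s$ for every $x$.
\end{enumerate}
Let $T=\{x:|\cA(x)|=s\}$. Let $\cC_\delta$ be the set of points at which every nonzero first derivative is at least $\delta$ in absolute value.

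For $|S|=s$, a kernel $K$ on $\mathbb{R}^s$ and a bandwidth $h$, minimise
\[
\sum_{i=1}^n\{Y_i-q(X_i^S-x^S)\}^2K\{(X_i^S-x^S)/h\}
\]
over polynomials $q$ of degree at most $p$. The local polynomial fit $\hg_{S,h}(x)$ is $q(0)$, truncated to $[-L-1,L+1]$. It is taken to be zero if the minimiser is not unique. The \emph{local oracle} and its risk are
\[
g^*_h(x)=\begin{cases}\hg_{\cA(x),h}(x),&x\in T,\\ g(x),&x\notin T,\end{cases}
\qquad\quad R_n(g,h)=E\|g^*_h-g\|^2 .
\]

As the oracle makes no error outside $T$, we need a measure of the boundary of $T$. The \emph{$m$-intervals} are $[(a-1)/m,a/m)$ for $1\le a\le m$, the last being closed. An \emph{$m$-block} with \emph{label} $S$, where $|S|=s$, is obtained by confining each coordinate in $S$ to an $m$-interval and leaving the others free. Fix any positive integers $m_0=m_0(n)$ with $m_0h_0\to0$. Let $T^+$ be the union, over all $S$, of the $m_0$-blocks with label $S$ that contain a point with $\cA(x)=S$, and put
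\[
b_n(g)=P(T^+\setminus T).
\]
By Lemma \ref{lm:rigid}(a), every point of $T^+$ is within $1/m_0$ of $T$ in the maximum norm. Changes of $\cA(x)$ inside $T$ are not themselves charged. In particular $b_n(g)=0$ if $P(T)=1$.

\subsection{The algorithm}

Let $\cH$ be a nonempty set of at most $n$ bandwidths in $[\kappa_1h_0,\kappa_2h_0]$, where $0<\kappa_1\le\kappa_2$ are fixed. Define
\begin{equation}\label{eq:tuning}
\eta=\big[h_0\{m_0+\log(d+1)\}+h_0^{1/4}\big]^{1/(s+3)},\qquad
m_1=m_0\Big\lceil\frac1{m_0\eta h_0}\Big\rceil,\qquad
\delta_n=h_0^{\alpha/(s^2+s+2)}.
\end{equation}
Under (\ref{eq:threshold}) we have $\eta\to0$. The estimator is built as follows, from ingredients described in the next three subsections.

\begin{enumerate}
\item Reserve $\lceil\eta n\rceil$ observations for validation. The other $n'$ form the training sample. Write $\hg'_{S,h}$ for the local polynomial fit to the training sample.
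\item From the training sample compute sets $\chA(x)$ of clearly relevant variables.
\item For each $h\in\cH$, each $\lambda\in\{1,2^{-1},\ldots,2^{-n}\}$, each pilot $(\tg,N)$ and each assignment rule $\sS$, form the candidate
\[
\gamma(x)=\begin{cases}
\hg'_{\chA(x),h}(x),&|\chA(x)|=s,\\
\med\{\tg(x)-\lambda,\ \hg'_{\sS(x),h}(x),\ \tg(x)+\lambda\},&|\chA(x)|<s,\ x\in N,\\
\tg(x),&|\chA(x)|<s,\ x\notin N,
\end{cases}
\]
and truncate it to $[-L-1,L+1]$.
\item Let $\hg$ be the candidate with the smallest sum of squared errors on the validation sample, and let $\hat h$ be its bandwidth.
\end{enumerate}
Ties are always broken by a fixed ordering. The middle case of Step 3 deals with variables that are too weak to detect individually but too strong to ignore.

\subsection{Variable selection step}

Let $\cN$ be a smallest subset of $\cG$ that approximates every member of $\cG$ to within $h_0^\beta$ in the supremum norm. Let $\check g\in\cN$ minimise the sum of squared errors on the training sample, and put
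\[
\chA(x)=\{j:|\pa_j\check g(x)|>\delta_n\}.
\]
Since $\check g\in\cG$, this set has at most $s$ elements.

\subsection{Pilot step}

Put $w=2^ss^2$. A \emph{word} is a set of pairs $(j,a)$, with distinct coordinates $j$ and with letters $a\in\{1,\ldots,q\}$. A \emph{$q$-scheme} generates words, starting from the empty one. To each generated word $\nu$ with $|\nu|<s$ it assigns a set $J_\nu$ of at most $w$ coordinates not occurring in $\nu$. It then generates $\nu\cup\{(j,a)\}$ for all $j\in J_\nu$ and all letters $a$. At most $(wq)^k$ words of length $k$ are generated. Choices are made only at lengths below $s$, so for a constant $C$ depending on $s$,
\begin{equation}\label{eq:schemes}
\log(\text{number of $q$-schemes})\le Cq^{s-1}\log(d+1).
\end{equation}

Let $m$ be a multiple of $m_0$. Consider the continuous functions on $[0,1]$ that are polynomials of degree at most $p$ on each $m$-interval. Let $\phi_0,\ldots,\phi_{pm}$ be their Lagrange basis for the nodes $a/(pm)$. A $pm$-scheme defines the linear space $V$ spanned by the functions
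\[
\phi_\nu(x)=\prod_{(j,a)\in\nu}\phi_a(x^{(j)}),\qquad\nu\text{ generated}.
\]

The \emph{mixed difference} of a function in a set of variables is obtained by differencing once in each of them. Call $F$ \emph{reducible} on a block with label $S$ if all its mixed differences in the variables $S$, taken within the block, vanish. Choose a collection $\cQ$ from among the $m_0$-blocks on which some member of $V$ is not reducible. The associated \emph{pilot space} and \emph{active region} are
\[
W=\{F\in V: F\text{ is reducible on every $m_0$-block not in }\cQ\},\qquad N=\bigcup_{Q\in\cQ}Q.
\]
Let $\tg$ be the least squares fit from $W$ to the training sample, or zero if this is not unique. The \emph{pilots} in Step 3 are all the pairs $(\tg,N)$ obtained in this way with $m\le m_1$.

\subsection{Variable assignment step}

Take an $m_1$-scheme. Each generated word of length $s$ names an $m_1$-block, the pair $(j,a)$ confining $x^{(j)}$ to the $a$th interval. Designate at most $\lceil m_1^{s-1/2}\rceil$ of the named blocks as \emph{witnesses}, and discard each named block that meets a witness other than itself. Let $\sS(x)$ be the label of the first remaining block containing $x$, or $\{1,\ldots,s\}$ if there is none. The \emph{assignment rules} in Step 3 are all the maps $\sS$ of this form.

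\subsection{Further remarks}

\begin{enumerate}
\item The algorithm is an exhaustive search. It shows what is statistically possible, and we do not claim that it is computationally practical.
\item We take $s$, $\beta$ and $L$ as known. An upper bound $\bar s$ can replace $s$ if the assumptions of Theorem \ref{th:select} hold for $\bar s$ and the set $T\cap\cC_{2\delta_n}$ is nonempty, with $\delta_n$ computed from $\bar s$. One runs Step 2 with $\bar s$ and estimates $s$ by $\max_x|\chA(x)|$. By that theorem the estimate is wrong with probability $O(n^{-2})$, which changes the risk by $O(n^{-2})$.
\item We use the product structure of $\cC$ and assume sub-Gaussian errors. Miller and Hall allow more general supports and, for one of their selection methods, errors with finitely many moments. For $s\ge4$ they also require fewer continuous derivatives.
\item Our pointwise statements about $\hg$ concern $T\cap\cC_{2\delta_n}$. On the rest of the domain the guarantee is in mean square.
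\end{enumerate}

\subsection{Comparison to other approaches}\label{se:compare}

When the same $s$ variables are relevant everywhere, the minimax rate of Yang and Tokdar (2015) is $r_n+n^{-1}s\log(d/s)$. Selection is then negligible if $\log d=o(n^{s/(2\beta+s)})$. Our threshold (\ref{eq:threshold}) shows that letting the variables change reduces the exponent by the factor $s$.

The closest high-dimensional model is that of Xu, Ghosh and Tan (2026). They partition the domain into boxes, each with its own relevant variables, and allow discontinuities and anisotropic smoothness up to order one. Their rates depend on the partition. Their oracle inequality for trees with $k$ leaves has a remainder of order $n^{-1}k\log(nd)$, which exceeds the variance of a fit on a known tree by a logarithmic factor. We require more smoothness but no partition, and our remainder is of smaller order than $r_n$. Table \ref{tab} summarises the differences.

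\begin{table}[htb]\centering\small
\caption{Scope of the theoretical results}\label{tab}
\begin{tabular}{|l|c|c|c|c|}\hline
&Miller&Yang and&Xu, Ghosh&This\\
&and Hall&Tokdar&and Tan&paper\\\hline
Selection is local&yes&no&yes&yes\\
Dimension may grow&no&yes&yes&yes\\
No partition into boxes assumed&yes&yes&no&yes\\
Oracle estimator matched to first order&yes&no&no&yes\\\hline
\end{tabular}
\end{table}

\section{Theoretical properties}

We first adapt the strong oracle property to local selection and to functions that change with $n$.

\begin{defn}
A procedure $(\chA,\hg)$ has the \emph{strong local oracle property} at bandwidth $h$ if, for some sequence $\delta\to0$:
\begin{enumerate}
\item the probability that $\chA(x)=\cA(x)$ for all $x\in\cC_\delta$ tends to one, uniformly in $g\in\cG$;
\item $E\{\hg(x)-g_h^*(x)\}^2=o(r_n)$, uniformly in $g\in\cG$ and $x\in T\cap\cC_\delta$;
\item $E\|\hg-g_n\|^2\le R_n(g_n,h)+o(r_n)$ for every sequence of regression functions $g_n\in\cG$ with $b_n(g_n)\to0$.
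\end{enumerate}
\end{defn}

The first two requirements correspond to those of Miller and Hall. The third accounts for the whole domain, and it applies even if $T\cap\cC_\delta$ is empty.

Put $D=\{w(p+1)\}^s$, which does not depend on $n$ or $d$. We assume the following conditions throughout.
\begin{enumerate}
\item[(C1)] For some $c_0>0$, every subvector $X_i^J$ with $|J|\le D$ has a density $f_J$ with $c_0\le f_J\le1/c_0$. If $|J|=s$ then $f_J$ is Lipschitz with constant $1/c_0$.
\item[(C2)] The error $\ep_i$ is independent of $X_i$, and $E\exp(t\ep_i)\le\exp(\sigma^2t^2/2)$ for all real $t$, where $\sigma>0$.
\item[(C3)] The kernel $K$ is nonnegative, Lipschitz, supported in $[-1,1]^s$ and positive at the origin.
\end{enumerate}
The predictors may be dependent, and only marginals of bounded order are restricted. The letters $C$ and $c$ denote positive constants depending only on $s,\beta,L,c_0,\sigma,K,\kappa_1$ and $\kappa_2$. ``Large $n$'' never depends on $g$.

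The first result gives uniform consistency of the selection step.

\begin{thm}\label{th:select}
Assume (\ref{eq:threshold}). For large $n$ and every $g\in\cG$, with probability at least $1-2n^{-2}$,
\begin{equation}\label{eq:select}
\{j:|\pa_jg(x)|\ge2\delta_n\}\subset\chA(x)\subset\{j:|\pa_jg(x)|>\delta_n/2\}\quad\text{for all }x\in\cC.
\end{equation}
In particular, $\chA(x)=\cA(x)$ throughout $\cC_{2\delta_n}$ on this event.
\end{thm}

The next result compares the estimator with the local oracle at the best bandwidth in $\cH$.

\begin{thm}\label{th:oracle}
Assume (\ref{eq:threshold}). For large $n$ and every $g\in\cG$,
\begin{equation}\label{eq:oracle}
E\|\hg-g\|^2\le\min_{h\in\cH}R_n(g,h)+Cr_n\{b_n(g)+\eta\}^{\beta/(2\beta+s)},
\end{equation}
and $R_n(g,h)\le Cr_nP(T)$ for $h\in\cH$. With probability at least $1-2n^{-2}$, we have $\hg(x)=\hg'_{\cA(x),\hat h}(x)$ for all $x\in T\cap\cC_{2\delta_n}$. If $\cH=\{h\}$, then
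\begin{equation}\label{eq:pointwise}
E\{\hg(x)-g_h^*(x)\}^2\le C\eta r_n\quad\text{for all }x\in T\cap\cC_{2\delta_n},
\end{equation}
and $E\|\hg-g_h^*\|^2=o(r_n)$ along any sequence for which $b_n(g)\to0$ and $P(T\setminus\cC_{2\delta_n})\to0$.
\end{thm}

If $d$, $P$ and $g$ are fixed, $m_0\to\infty$, and the boundary of $T$ has measure zero, then both conditions in the last sentence hold. The estimator then agrees with the local oracle to first order in mean square over the entire domain. In particular, the region with fewer than $s$ relevant variables contributes neither bias nor variance at that order.

Neither the restriction on $d$ nor the boundary term can be removed, whatever estimator is used.

\begin{thm}\label{th:lower}
Let the errors be $N(0,\sigma^2)$. The infima below are over all estimators, including those that know $P$.
\begin{enumerate}
\item[(a)] Suppose that $h_0\log d\ge c_1>0$ along a subsequence, and let $A>1$. There are $\kappa,c_2>0$ and finite sets $\cG_n\subset\cG$, all of whose members have $P(T)=1$, such that for large $n$ in the subsequence
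\[
\inf_{\hg}\max_{g\in\cG_n}E\|\hg-g\|^2\ \ge\ c_2r_n\ \ge\ A\max_{g\in\cG_n}R_n(g,\kappa h_0).
\]
\item[(b)] For every $\kappa>0$, and even if $d=s$,
\[
\liminf_{n\to\infty}\ r_n^{-1}\inf_{\hg}\sup_{g\in\cG}\big\{E\|\hg-g\|^2-R_n(g,\kappa h_0)\big\}>0.
\]
\end{enumerate}
\end{thm}

The constant $c_1$ in part (a) may be arbitrarily small. There is therefore no gap between the positive and negative results, and we arrive at our main theorem.

\begin{thm}\label{th:main}
If $\log d=o(n^{1/(2\beta+s)})$, then for every $\kappa>0$ the algorithm with $\cH=\{\kappa h_0\}$ has the strong local oracle property at bandwidth $\kappa h_0$. If this condition on $d$ fails and the errors are $N(0,\sigma^2)$, then for some $\kappa>0$ no procedure has the property at bandwidth $\kappa h_0$.
\end{thm}

\section{Examples}

Both examples are analytical. They use local linear fits, so that $\beta=2$.

\medskip\noindent{\bf Example 1:} Let $d$, $P$ and $g$ be fixed, with $g$ depending only on its first $s$ arguments. Write $T=U\times[0,1]^{d-s}$. Suppose that $U$ has a null boundary, that $m_0\to\infty$, and that the Hessian $H_g$ is continuous outside a closed null set. Let $K$ be a product of copies of a symmetric density with variance $\mu_2$. The usual bias and variance calculation (Ruppert and Wand, 1994), applied to the linear term in (\ref{eq:linear}), and dominated convergence give
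\[
R_n(g,h)=\frac{\mu_2^2h^4}{4}\int_T(\tr H_g)^2dP+\frac{\Var(\ep_i)\vol(U)}{nh^s}\int K^2+o(r_n).
\]
The global oracle uses all $s$ variables everywhere. Its risk has the same form, with $T$ and $U$ replaced by whole cubes. Let $\theta=\int_T(\tr H_g)^2dP/\int(\tr H_g)^2dP$, and assume that the numerator is positive. Let $\cH$ be an increasingly fine grid whose range includes the minimiser of the two leading terms above. Minimising both risks over $h$ and using (\ref{eq:oracle}),
\begin{equation}\label{eq:gain}
\limsup_{n\to\infty}\frac{E\|\hg-g\|^2}{\text{risk of the optimally tuned global oracle}}\le\theta^{s/(s+4)}\vol(U)^{4/(s+4)}.
\end{equation}

For comparison, take $d=s$ and solve the shrinkage equation of Miller and Hall formally to first order, assuming correct selection. The factor in their Theorem 3.4 then becomes $\{s/E|\cA(X_i)|\}^{s/(s+4)}\vol(U)^{4/(s+4)}$, which is larger than (\ref{eq:gain}) whenever $\vol(U)<1$. In their illustrative example $s=2$, the set $U$ is one quadrant of a square, and $E|\cA(X_i)|=1$. Their factor is then $1/2$, while the bound (\ref{eq:gain}) is at most $4^{-2/3}<0.4$.

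\medskip\noindent{\bf Example 2:} Let $\psi(t)=\exp[-1/\{t(1-t)\}]$ on $(0,1)$, and $\psi=0$ elsewhere. For any $m$ and any $j_1,\ldots,j_m\in\{2,\ldots,d\}$, put
\[
g(x)=a\sum_{k=1}^m\psi(mx^{(1)}-k+1)\,x^{(j_k)},\qquad 0<a\le cm^{-2}.
\]
The first predictor decides which of the others matters. Here $s=2$, although all $d$ predictors may be relevant somewhere. Since $P(T)=1$, the boundary term vanishes for every $m$, including values for which the relevant set changes many times within one smoothing window. The oracle's risk is attained up to $o(r_n)$, uniformly over these functions, if $\log d=o(n^{1/6})$. The proof of Theorem \ref{th:lower}(a) shows that these functions alone make the condition necessary. With two globally relevant variables, selection would remain negligible for $\log d=o(n^{1/3})$.

\appendix
\section{Technical details}

We begin with the geometry of sparse gradients. Call a continuously differentiable function on a closed box \emph{$k$-sparse} if at most $k$ of its first derivatives are nonzero at each point. Fixing some variables preserves this property. Open sets are understood relative to the box.

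\begin{lmm}\label{lm:rigid}
Let $F$ be $k$-sparse.
\begin{enumerate}
\item[(a)] If $|S|=k$, the set where the nonzero first derivatives are exactly those in $S$ has the form $\{x:x^S\in U_S\}$ with $U_S$ open. On this set $F$ depends only on $x^S$.
\item[(b)] If $k\ge1$, there is a set $S$ with $|S|\le k$ such that fixing $x^S$ at any value leaves a $(k-1)$-sparse function.
\item[(c)] For each $x$ there is a set $J$ with $|J|\le k(k+1)/2$ such that $F$ is constant on $\{y:y^J=x^J\}$.
\item[(d)] If $k\le1$, or if $F$ has continuous derivatives up to order $k-1$, then its mixed differences in any $k+1$ distinct variables vanish.
\end{enumerate}
\end{lmm}

\begin{proof}
(a) Let $y$ belong to the set. On a small box around $y$ the derivatives in $S$ remain nonzero, so the others vanish. There $F$, and hence $\nabla F$, depends only on $x^S$. The same holds around every point with gradient $\nabla F(y)$. Thus $\{x:x^S=y^S,\ \nabla F(x)=\nabla F(y)\}$ is open and closed in the connected set $\{x:x^S=y^S\}$, and so equals it. This proves the cylindrical form and the last assertion. Openness follows from continuity of $\nabla F$.

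(b) If every $U_S$ is empty, take $S=\emptyset$. Otherwise choose $S$ with $U_S\ne\emptyset$. Every $S'$ with $U_{S'}\neq\emptyset$ meets $S$, since otherwise the two cylinders in (a) would intersect. At each point, therefore, at most $k-1$ derivatives outside $S$ are nonzero.

(c) Apply (b) repeatedly, fixing variables at their values in $x$, until a constant remains.

(d) The case $k=0$ is trivial. For $k=1$, part (b) shows that $F$ depends on at most one variable. For $k\ge2$, write the $k+1$ variables as $R\cup\{i,j\}$ with $|R|=k-1$, and put $G=(\prod_{l\in R}\pa_l)F$. Let $O_i$ and $O_j$ be the projections of $U_{R\cup\{i\}}$ and $U_{R\cup\{j\}}$ on the coordinates $R$. They are open, and they are disjoint because the two cylinders are.

No $\pa_lF$ with $l\in R$ vanishes on a nonempty open subset of $\{G\ne0\}$. Hence the points at which all of them are nonzero are dense in $\{G\neq0\}$. At such a point $\pa_jF=0$ unless $x^R\in O_j$. By continuity, $\pa_jF=0$ on the open set $\{G\ne0,\ x^R\notin\overline{O}_j\}$, and there $G$ is locally independent of $x^{(j)}$. A continuous function on an interval that is locally constant wherever it is nonzero must be constant. So $G$ does not depend on $x^{(j)}$ when $x^R\notin\overline O_j$. Likewise it does not depend on $x^{(i)}$ when $x^R\notin\overline O_i$. As $\overline O_i\cap\overline O_j$ is nowhere dense, the mixed difference of $G$ in $i$ and $j$ vanishes everywhere by continuity. Integrating over a rectangle in $x^R$ completes the proof.
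\end{proof}

From now on $U_S$ refers to $F=g$ and $k=s$. We shall use the elementary fact that a function on a box has zero mixed differences in all its variables if and only if it is a sum of functions that each omit a variable.

\begin{lmm}\label{lm:approx}
Let $g\in\cG$ and let $m$ be a multiple of $m_0$. There is a pilot space $W$ for this $m$, with active region $N\subset T^+$, that contains a function $F_0$ with $\|g-F_0\|_\infty\le Cm^{-\beta}$.
\end{lmm}

\begin{proof}
Let $I_j$ denote interpolation in coordinate $j$ with the basis $\phi_a$. Put $I_S=\prod_{j\in S}I_j$, and let $I$ be the product over all coordinates. We take $F_0=Ig$. In the supremum norm, each $I_j$ has operator norm at most a constant $\Lambda=\Lambda(p)$. Taylor's theorem gives $\|F-I_jF\|_\infty\le Cm^{-\beta}$ for any $F$ obtained from $g$ by fixing variables.

Let $e_k$ be the supremum of $\|F-IF\|_\infty$ over those $F$ of this kind that are $k$-sparse. Then $e_0=0$. With $S$ from Lemma \ref{lm:rigid}(b),
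\[
F-IF=(F-I_SF)+I_S(F-I_{S^c}F),
\]
so that $e_k\le Ck\Lambda^km^{-\beta}+\Lambda^ke_{k-1}$. Hence $\|g-Ig\|_\infty\le Cm^{-\beta}$, whatever the value of $d$.

Next we find a scheme with $Ig\in V$. Let $\Delta_{j,a}F$ be the value of $F$ at $x^{(j)}=a/(pm)$ minus its value at $x^{(j)}=0$, and put $\Delta_\nu=\prod_{(j,a)\in\nu}\Delta_{j,a}$. Since $\sum_{a\ge0}\phi_a=1$, we have $I_jF=F|_{x^{(j)}=0}+\sum_{a\ge1}\phi_a(x^{(j)})\Delta_{j,a}F$. Therefore
\[
Ig=\sum_\nu c_\nu\phi_\nu,\qquad c_\nu=(\Delta_\nu g)(0),
\]
the sum being over all words. By Lemma \ref{lm:rigid}(d), $c_\nu=0$ if $|\nu|>s$.

For $|\nu|<s$, the function $\Delta_\nu g$ is a signed sum of $2^{|\nu|}$ functions of the remaining variables, each $s$-sparse. By Lemma \ref{lm:rigid}(c) it becomes constant when a set $J_\nu$ of at most $w$ of these variables is put equal to zero. Use these sets to define the scheme. If $\nu\subsetneq\nu'$ and $c_{\nu'}\ne0$, then $\nu'\setminus\nu$ has a coordinate in $J_\nu$, since otherwise $c_{\nu'}$ would be a mixed difference of a constant. Adding one pair at a time, we see that every $\nu'$ with $c_{\nu'}\ne0$ is generated.

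Finally let $\cQ$ consist of the $m_0$-blocks on which $Ig$ is not reducible, so that $Ig\in W$. Consider an $m_0$-block with label $S$ that contains no point with $\cA(x)=S$. For each value of the other variables, $g$ is $(s-1)$-sparse as a function of $x^S$ on the closure of the block. By Lemma \ref{lm:rigid}(d) it is there a sum of functions that each omit a variable in $S$. Interpolation on the block uses only nodes in its closure and preserves such sums. So the block is not in $\cQ$, and $N\subset T^+$.
\end{proof}

The following bound for a finite least squares problem is standard; compare Gy\"orfi et al.\ (2002, Chapter 7).

\begin{lmm}\label{lm:holdout}
Let $\Gamma$ be a finite set of nonrandom functions bounded by $L+1$. Let $\hat\gamma\in\Gamma$ minimise the sum of squared errors on $k$ observations. For $0<a\le1$ and $u>0$, with probability at least $1-2e^{-u}$,
\[
\|\hat\gamma-g\|^2\le(1+a)\min_{\gamma\in\Gamma}\|\gamma-g\|^2+\frac{C(\log|\Gamma|+u)}{ak}.
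\]
The same bound holds for $E\|\hat\gamma-g\|^2$ with $u=1$.
\end{lmm}

\begin{proof}
The variables $\{Y_i-\gamma(X_i)\}^2-\ep_i^2$ have mean $\|\gamma-g\|^2$ and absolute value at most $|\gamma-g|(X_i)(2L+1+2|\ep_i|)$. For $l\ge2$ their $l$th absolute moments are thus at most $l!\,C^l\|\gamma-g\|^2$. Put $t=\log|\Gamma|+u$. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-u}$ every sample average differs from its mean by at most
\[
C\{\|\gamma-g\|(t/k)^{1/2}+t/k\}\le(a/3)\|\gamma-g\|^2+Ct/(ak).
\]
The first claim follows because $(1+a/3)/(1-a/3)\le1+a$. Integrating over $u$ gives the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:select}]
Choose $m\asymp1/h_0$ so that the error in Lemma \ref{lm:approx} is at most $h_0^\beta/4$. Each space $V$ has dimension at most $Cm^s$. In the supremum norm, its ball of radius $L+1$ therefore has an $(h_0^\beta/4)$-net with at most $\exp(Cm^s\log n)$ points. Take the union of these nets over all schemes. Replace each point by a member of $\cG$ within $h_0^\beta/2$ of it, dropping it if there is none. With (\ref{eq:schemes}) and (\ref{eq:threshold}), this shows that $\log|\cN|\le Ch_0^{-s}\log n$. By Lemma \ref{lm:holdout}, the difference $F=\check g-g$ satisfies $\|F\|^2\le Cr_n\log n$ with probability at least $1-2n^{-2}$. We work on this event.

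Let $z=\|F\|_\infty=|F(x)|$. By Lemma \ref{lm:rigid}(c), applied to $g$ and $\check g$, the function $F$ is constant on $\{y:y^J=x^J\}$ for some $J$ with $|J|\le s(s+1)\le D$. Its first derivatives are bounded by $2L$, so $|F(y)|\ge z/2$ whenever $y^J$ is within $cz$ of $x^J$. As $z\le2L$, condition (C1) gives $\|F\|^2\ge cz^{s^2+s+2}$.

Each $\pa_jF$ is $\alpha$-H\"older in $x^{(j)}$ with constant $2L$. A difference quotient therefore gives $\|\pa_jF\|_\infty\le2z/t+2Lt^\alpha$ for $0<t\le1/2$. Taking $t=z^{1/2}$ if $z>0$, we obtain
\[
\max_j\|\pa_jF\|_\infty\le Cz^{\alpha/2}\le C\big(h_0^\beta\sqrt{\log n}\big)^{\alpha/(s^2+s+2)}=o(\delta_n),
\]
because $\beta>1$. This implies (\ref{eq:select}).
\end{proof}

Theorem \ref{th:oracle} needs three more lemmas. The first bounds the variance of a pilot at every point, and shows that it is smaller outside the active region. The second shows that the assignment rules are rich enough. The third shows that the error of a local fit changes little under small perturbations. We note that under (\ref{eq:threshold}), for large $n$,
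\begin{equation}\label{eq:sizes}
\frac1{\eta h_0}\le m_1\le\frac2{\eta h_0},\qquad h_0^{1/4}\le\eta^{s+3},\qquad h_0\{m_0+\log(d+1)\}\le\eta^{s+3},\qquad n'\ge n/2.
\end{equation}

\begin{lmm}\label{lm:pilot}
Assume (\ref{eq:threshold}). Let $m\le m_1$, take $W$ and $N$ from Lemma \ref{lm:approx}, and put $\tau=m^s/n$. For large $n$ there are random functions $e$ and $Z$ such that $\tg-g=e+Z$ outside an event of probability at most $n^{-2}$, and
\[
\|e\|\le Cm^{-\beta},\qquad EZ(x)^4\le C\tau^2\ \ (x\in\cC),\qquad EZ(x)^2\le C\eta r_n\ \ (x\notin N).
\]
\end{lmm}

\begin{proof}
We first show that every $F\in W$ satisfies
\begin{equation}\label{eq:leverage}
F(x)^2\le Cm^s\|F\|^2\ \ (x\in\cC),\qquad F(x)^2\le Cm_0m^{s-1}\|F\|^2\ \ (x\notin N).
\end{equation}

Call a generated word $\nu$ live at $x$ if $\phi_\nu(x)\ne0$. A nonempty live word is generated from a live word with one pair fewer. At most $p+1$ of the $\phi_a$ are nonzero at any point, so there are at most $\{w(p+1)\}^k$ live words of length $k$. Let $J(x)$ be the union of the sets $J_\nu$ over live words of length below $s$. Then $|J(x)|\le D$. If $y$ agrees with $x$ on $J(x)$, induction on length shows that the same words are live at $y$. Hence $J(y)=J(x)$ and $F(y)=F(x)$. It follows that $F(x)^2\,1\{J(x)=J\}$ is a function of $x^J$ alone. Applying (C1) to each $J$ and summing,
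\begin{equation}\label{eq:norms}
\|F\|^2\ge c_0\int F^2\,dx.
\end{equation}

Let $F=\sum_{|R|\le s}F_R$ be the Hoeffding decomposition under Lebesgue measure. Thus $F_R$ depends only on $x^R$ and integrates to zero in each of these variables, and $\sum_R\int F_R^2\,dx=\int F^2\,dx$. Fix $x$ and integrate over the variables outside $J(x)$, on which $F$ does not depend once $x^{J(x)}$ is given. This yields
\[
F(x)=\sum_{R\subset J(x)}F_R(x),
\]
a sum of at most $2^D$ terms. Each $F_R$ is a polynomial of bounded degree on each product of $m$-intervals. Equivalence of norms on such polynomials gives $\|F_R\|_\infty^2\le Cm^{|R|}\int F_R^2\,dx$. With (\ref{eq:norms}), this proves the first half of (\ref{eq:leverage}).

For the second half only the terms with $|R|=s$ need attention. If $x\notin N$, then $F$ is reducible on the $m_0$-block with label $R$ that contains $x$. So is $F_R$, because every other component omits a variable in $R$. Decompose $F_R$ again, now under the uniform distribution on the corresponding cube of side $1/m_0$. There is no term of order $s$, and the preceding norm comparison, rescaled to this cube, gives
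\[
F_R(x)^2\le C(m/m_0)^{s-1}m_0^s\int F_R^2\,dx.
\]
This proves (\ref{eq:leverage}).

Let $\Psi$ be a vector of functions forming an orthonormal basis of $W$ in $L^2(P)$. By (\ref{eq:leverage}), $|\Psi(x)|^2$ is at most $Cm^s$ everywhere and at most $Cm_0m^{s-1}$ outside $N$. Let $\hat G$ be the training average of $\Psi(X_i)\Psi(X_i)^\top$. The matrix Chernoff inequality (Tropp, 2012) applies to a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $\rho$. If the sum has the identity as its mean, then its least eigenvalue is below $1/2$ with probability at most $k\exp\{-1/(8\rho)\}$. For $\hat G$ this is at most $Cm^s\exp(-cn/m^s)\le n^{-2}$, because (\ref{eq:sizes}) gives $n/m^s\ge ch_0^{1/4-2\beta}$. Put $e=Z=0$ on this exceptional event.

Otherwise let $\Pi$ be the empirical least squares projection on $W$, and put
\[
e=F_0-g+\Pi(g-F_0),\qquad Z(x)=\frac1{n'}\sum_i\Psi(x)^\top\hat G^{-1}\Psi(X_i)\ep_i.
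\]
On $W$ the squared norm is at most twice the empirical one, so $\|e\|\le(1+\sqrt2)\|g-F_0\|_\infty$. Given the design, $Z(x)$ is a weighted sum of the errors whose squared weights add to at most $2|\Psi(x)|^2/n'$. The moment bounds now follow from (C2), since $m_0m^{s-1}/n\le Cm_0h_0\eta^{1-s}r_n\le C\eta r_n$.
\end{proof}

\begin{lmm}\label{lm:rule}
Let $\cF$ be a family of pairwise disjoint $m_1$-blocks. There is an assignment rule $\sS$ such that
\[
P\{x:\ x\text{ lies in a block of $\cF$ whose label is not }\sS(x)\}\le Cm_1^{-1/2}.
\]
\end{lmm}

\begin{proof}
We may assume that $\cF$ is nonempty. Identify blocks with words of length $s$. Given a word $\nu$ with $|\nu|<s$, pick a member of $\cF$ whose word contains $\nu$, and let $J_\nu$ consist of its coordinates outside $\nu$. If there is no such member, put $J_\nu=\emptyset$. Any other member whose word contains $\nu$ is disjoint, as a block, from the one picked. The two therefore have different letters at some common coordinate, which must lie in $J_\nu$. So every member whose word contains $\nu$ has a coordinate in $J_\nu$. The resulting scheme thus names all members of $\cF$, and it names at most $Cm_1^s$ blocks in all.

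Draw $l=\lceil m_1^{s-1/2}\rceil$ witnesses independently and uniformly from $\cF$. No member of $\cF$ is discarded. A point of a member can therefore receive the wrong label only if it lies in a remaining block $Q\notin\cF$. Suppose that a named block $Q\notin\cF$ meets $k$ members of $\cF$. It remains with probability at most $\exp(-kl/|\cF|)$. Two distinct blocks that meet have different labels, so their intersection confines at least $s+1$ coordinates and has $P$-measure at most $Cm_1^{-s-1}$. The expected contribution of $Q$ is thus at most
\[
Cm_1^{-s-1}\,k\exp(-kl/|\cF|)\le Cm_1^{-s-1}|\cF|/l\le Cm_1^{-s-1/2}.
\]
Summing over $Q$ bounds the expected measure of the mislabelled set by $Cm_1^{-1/2}$. Some choice of witnesses achieves this bound.
\end{proof}

\begin{lmm}\label{lm:local}
Let $g\in\cG(L')$ with $L'\le L$. Let $y\in T$, $S=\cA(y)$ and $\kappa_1h_0\le h\le\kappa_2h_0$. For large $n$,
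\begin{equation}\label{eq:local1}
E\{\hg_{S,h}(y)-g(y)\}^2\le C_*\{L'^2h^{2\beta}+(nh^s)^{-1}\}+Cr_n^2,
\end{equation}
where $C_*$ does not depend on $L'$, $\kappa_1$ or $\kappa_2$. If also $\eta\to0$, then for every $x\in\cC$ with $\|x^S-y^S\|_\infty\le\eta h_0$,
\begin{equation}\label{eq:local2}
E\big[\{\hg'_{S,h}(x)-g(x)\}-\{\hg_{S,h}(y)-g(y)\}\big]^2\le C\eta r_n.
\end{equation}
\end{lmm}

\begin{proof}
By Lemma \ref{lm:rigid}(a), the Taylor polynomial $q$ of $g$ of degree $p$, in the variables $S$ at $y^S$, is the same for all values of the other variables. Hence
\begin{equation}\label{eq:taylor}
|g(x)-q(x^S)|\le CL'\|x^S-y^S\|_\infty^\beta\qquad\text{for every }x\in\cC.
\end{equation}
Let $z(t)$ be the vector of monomials of degree at most $p$ in $t\in\mathbb{R}^s$, with first entry $1$. For $u\in[0,1]^s$ within $h$ of $y^S$, put $t_i=(X_i^S-u)/h$ and
\[
\hat G(u)=\frac1{nh^s}\sum_iK(t_i)z(t_i)z(t_i)^\top,\qquad
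\hat v(u)=\frac1{nh^s}\sum_iK(t_i)z(t_i)\{Y_i-q(X_i^S)\}.
\]
Local polynomial fitting reproduces $q$, so the untruncated fit at $u$ is $q(u)+e_1^\top\hat G(u)^{-1}\hat v(u)$, where $e_1$ is the first unit vector.

Put $G(u)=E\hat G(u)$. For $h\le1/2$, the range of $t_i$ contains one of the orthants of $[-1,1]^s$. By (C1) and (C3), the least eigenvalue of $G(u)$ is then bounded below by a positive constant not depending on $h$. Each summand above is nonzero with probability $O(h^s)$. By (\ref{eq:taylor}) and the formulae for second and fourth moments of independent sums,
\[
E|\hat v(u)|^2\le C_*\{L'^2h^{2\beta}+(nh^s)^{-1}\},\qquad E|\hat v(u)|^4+E|\hat G(u)-G(u)|^4\le Cr_n^2 .
\]
Outside an event of probability $O(r_n^2)$, both $|\hat v|$ and $|\hat G-G|$ are below a small constant. Then $\hat G$ is invertible, truncation is inactive, and replacing $\hat G$ by $G$ changes the fit by at most $C|\hat G-G||\hat v|$. On the exceptional event the fit is bounded. Applying the Cauchy--Schwarz inequality on each event gives, for $x^S=u$,
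\begin{equation}\label{eq:linear}
E\{\hg_{S,h}(x)-q(u)-e_1^\top G(u)^{-1}\hat v(u)\}^2\le Cr_n^2.
\end{equation}
Taking $x=y$ proves (\ref{eq:local1}).

If $\eta\to0$, then (\ref{eq:linear}) also holds for $\hg'_{S,h}$, with $\hat v$ replaced by its training version $\hat v'$. Let $u=x^S$ be within $\eta h_0$ of $y^S$. The functions $Kz$ and $Kzz^\top$ are Lipschitz with bounded support, so the same moment calculation gives
\[
|G(u)-G(y^S)|\le C\eta,\qquad E|\hat v(u)-\hat v(y^S)|^2\le C\eta^2r_n.
\]
The averages $\hat v'$ and $\hat v$ have equal means, and $E|\hat v'(u)-\hat v(u)|^2\le Ch^{-s}(1/n'-1/n)\le C\eta r_n$. Finally $|g(x)-q(u)|^2\le C\eta^2r_n$ by (\ref{eq:taylor}). Combining these bounds with (\ref{eq:linear}) and $r_n\le\eta$ proves (\ref{eq:local2}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:oracle}]
Fix $h\in\cH$ and put $\rho(y)=E\{g_h^*(y)-g(y)\}^2$. This is zero outside $T$, and at most $Cr_n$ on $T$ by (\ref{eq:local1}). Hence $R_n(g,h)=\int\rho\,dP\le Cr_nP(T)$.

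\emph{The cost of validation.} A word shorter than $s$ gives a function $\phi_\nu$ that is reducible on every block. The support of each $\phi_a$ overlaps at most two $m_0$-intervals. So the words generated from a given word of length $s-1$ can fail to be reducible on at most $2^{s-1}wm_0$ blocks in total. For each $m$ and each scheme there are therefore at most $\exp(Cm_0m^{s-1})$ choices of $\cQ$. For each $m_1$-scheme there are at most $\exp(Cm_1^{s-1/2}\log m_1)$ choices of witnesses. The number of triples $(m,\lambda,h)$ is polynomial in $n$. By (\ref{eq:schemes}) and (\ref{eq:sizes}), the set $\Gamma$ of candidates satisfies
\[
1+\log|\Gamma|\le Cm_1^{s-1}\{m_0+\log(d+1)\}+Cm_1^{s-1/2}\log m_1\le Cm_1^s\eta^{s+3}\le C\eta^3nr_n.
\]
Apply Lemma \ref{lm:holdout} conditionally on the training sample, with $a=\eta$ and $k=\lceil\eta n\rceil$. For any candidate $\gamma$ whose ingredients are specified without reference to the data,
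\begin{equation}\label{eq:validate}
E\|\hg-g\|^2\le(1+\eta)E\|\gamma-g\|^2+C\eta r_n.
\end{equation}

\emph{Rounding the oracle.} For $\xi\in[0,1)^d$, define $\pi_\xi:\cC\to\cC$ by replacing $x^{(j)}$ with $(a-1+\xi^{(j)})/m_1$ when it lies in the $a$th $m_1$-interval. Put
\[
T_\xi=\{x:\pi_\xi(x)\in T\},\qquad\cA_\xi(x)=\cA\{\pi_\xi(x)\}.
\]
By Lemma \ref{lm:rigid}(a), for $|S|=s$ the set $\{\cA_\xi=S\}$ is a union of $m_1$-blocks with label $S$. These blocks, over all $S$, are pairwise disjoint and have union $T_\xi$. Also $T_\xi\subset T^+$, since $m_0$ divides $m_1$. Let $\sS$ be the rule that Lemma \ref{lm:rule} provides for this family, and put
\[
B_\xi=(T^+\setminus T_\xi)\cup\{x\in T_\xi:\sS(x)\ne\cA_\xi(x)\}.
\]
This set does not depend on the data, and $P(B_\xi)\le P(T^+)-P(T_\xi)+C\eta$.

\emph{The risk of one candidate.} Form $\gamma$ from $h$, this rule and the pilot in Lemma \ref{lm:pilot}, with $m$ and $\lambda$ to be chosen. We claim that on the event (\ref{eq:select}), at every point,
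\begin{equation}\label{eq:split}
(\gamma-g)^2\le1_{T_\xi}(\hg'_{\cA_\xi,h}-g)^2+(|\tg-g|-\lambda)_+^2+1_{B_\xi}(|\tg-g|+\lambda)^2+1_{N^c}(\tg-g)^2.
\end{equation}
The final truncation can only reduce the error, so we ignore it.

Suppose first that $S=\chA(x)$ has $s$ elements. Then $|\pa_jg(x)|>\delta_n/2$ for $j\in S$. Replacing $x^S$ by $\pi_\xi(x)^S$ changes these derivatives by at most $sLm_1^{-\alpha}<\delta_n/2$. Hence $\pi_\xi(x)^S\in U_S$ and $\cA_\xi(x)=S$, and the first term in (\ref{eq:split}) suffices.

Now suppose that $|\chA(x)|<s$. The last term covers $x\notin N$, and the third covers $x\in N\cap B_\xi$. If $x\in N\setminus B_\xi$, then $x\in T_\xi$ because $N\subset T^+$, and $\sS(x)=\cA_\xi(x)$. The first two terms then suffice, by the inequality
\[
|\med(\tg-\lambda,t,\tg+\lambda)-g|\le\max(|t-g|,\ |\tg-g|-\lambda).
\]
This proves (\ref{eq:split}).

For $x\in T_\xi$, applying (\ref{eq:local2}) with $y=\pi_\xi(x)$ gives
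\[
E\{\hg'_{\cA_\xi(x),h}(x)-g(x)\}^2\le\rho\{\pi_\xi(x)\}+C\eta^{1/2}r_n.
\]
For the other terms we use Lemma \ref{lm:pilot}, together with $(|e+Z|-\lambda)_+^2\le2e^2+2Z^4/\lambda^2$. The exceptional events contribute $O(n^{-2})$ because $\gamma$ is bounded. Therefore
\begin{equation}\label{eq:candidate}
\begin{split}
E\|\gamma-g\|^2\le{}&\int\rho\circ\pi_\xi\,dP+C\big(\eta^{1/2}r_n+m^{-2\beta}+\tau^2/\lambda^2\big)\\
&+C(\tau+\lambda^2)\{P(T^+)-P(T_\xi)+\eta\}.
\end{split}
\end{equation}

\emph{Averaging over the rounding.} Let $\chi\ge0$ be a function of $x^S$, where $|S|=s$. Then
\[
\iint\chi\{\pi_\xi(x)^S\}\,dP(x)\,d\xi=\int\chi\bar f_S,
\]
where $\bar f_S$ is the average of $f_S$ over each product of $m_1$-intervals. By (C1), $|\bar f_S-f_S|\le C\eta f_S$. Both $\rho$ and $1_T$ are sums over $S$ of nonnegative functions of $x^S$ supported on $U_S$. Summing over $S$ thus gives
\[
\iint\rho\circ\pi_\xi\,dP\,d\xi\le(1+C\eta)R_n(g,h),\qquad\int P(T_\xi)\,d\xi\ge P(T)-C\eta.
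\]
With $b=b_n(g)+\eta$, the average over $\xi$ of the right side of (\ref{eq:candidate}) is at most
\[
R_n(g,h)+C\{\eta^{1/2}r_n+m^{-2\beta}+\tau^2/\lambda^2+(\tau+\lambda^2)b\}.
\]
Let $m$ be the least multiple of $m_0$ that is at least $b^{-1/(4\beta+2s)}/h_0$, and take $\lambda^2\asymp\tau b^{-1/2}$. As $\eta\le b\le2$, we have $m\asymp b^{-1/(4\beta+2s)}/h_0$, $m\le m_1$ and $cr_n\le\lambda^2\le Cr_n/\eta$. Both choices are therefore available in Step 3. The expression in braces is then at most
\[
C\big(\eta^{1/2}r_n+m^{-2\beta}+\tau b^{1/2}\big)\le Cr_nb^{\beta/(2\beta+s)}.
\]
Since (\ref{eq:validate}) and (\ref{eq:candidate}) hold for every $\xi$ and every $h\in\cH$, this proves (\ref{eq:oracle}).

\emph{Agreement with the oracle.} Put $T_0=T\cap\cC_{2\delta_n}$. On the event (\ref{eq:select}), every candidate with bandwidth $h$ equals $\hg'_{\cA(x),h}(x)$ on $T_0$. This gives the assertion about $\hat h$. If $\cH=\{h\}$, then (\ref{eq:local2}) with $x=y$ gives (\ref{eq:pointwise}).

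Suppose in addition that $b_n(g)\to0$ and $P(T\setminus T_0)\to0$. Then $\int_{T_0^c}\rho\,dP=o(r_n)$, so (\ref{eq:pointwise}) implies $E\int_{T_0}(\hg-g)^2dP=R_n(g,h)+o(r_n)$. Subtracting this from (\ref{eq:oracle}) gives $E\int_{T_0^c}(\hg-g)^2dP=o(r_n)$. Thus both $\hg$ and $g_h^*$ have integrated squared error $o(r_n)$ outside $T_0$. With (\ref{eq:pointwise}), this proves the last assertion.
\end{proof}

The lower bounds rest on a standard combination of the arguments of Fano and Assouad; see Tsybakov (2009, Chapter 2).

\begin{lmm}\label{lm:fano}
Let the errors be $N(0,\sigma^2)$ and let $q\ge4$. Let $E_1,\ldots,E_l$ be disjoint sets. For $1\le k\le l$ and $1\le j\le q$, let $\psi_{k,j}$ be a bounded function vanishing outside $E_k$. Suppose that
\[
z\le\|\psi_{k,j}-\psi_{k,j'}\|^2\le\frac{\sigma^2\log q}{2n}\qquad(j\ne j').
\]
Then every estimator has risk at least $lz/16$ at one of the functions $\sum_k\psi_{k,j_k}$.
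\end{lmm}

\begin{proof}
Take $j_1,\ldots,j_l$ independent and uniform, and condition on all but $j_k$. The Kullback--Leibler divergences between the $q$ possible laws of the data are at most $(\log q)/4$. By Fano's inequality, every estimate of $j_k$ is wrong with probability at least $1-1/4-(\log2)/\log q\ge1/4$. Apply this to the index of the $\psi_{k,j}$ nearest to $\hg$ in $L^2(P)$ on $E_k$. When that index is wrong, the squared error on $E_k$ is at least $z/4$. Summing over $k$ bounds the average risk below by $lz/16$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $\psi$ be as in Example 2. For a product $E$ of $m$-intervals in some of the coordinates, let $\psi_E$ be the product of the copies of $\psi$ rescaled to those intervals. An empty product is $1$.

(a) Constants in this part do not depend on $\kappa$ or on the large number $t\ge1$ introduced next. Put
\[
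m=\lceil1/(th_0)\rceil,\qquad a^2=c_3t^{1-s}r_n,\qquad\kappa=t^{1-1/(2s)},
\]
where $c_3>0$ is small. Let $E$ range over the $m^{s-1}$ products of $m$-intervals in the first $s-1$ coordinates. Let $\cG_n$ consist of the functions
\[
g(x)=a\sum_E\psi_E(x)\,x^{(j_E)},\qquad j_E\in\{s,\ldots,d\}.
\]
These are infinitely differentiable and $s$-sparse, with exactly $s$ nonzero first derivatives almost everywhere. For $k\le p+1$ their derivatives of order $k$ are bounded by $Cam^k$. They therefore lie in $\cG(L')$ with $L'=Cam^\beta$. For large $n$ we have $m\le2/(th_0)$, so $L'\le Cc_3^{1/2}\le L$.

By (C1), changing one index $j_E$ changes $g$ by a function whose squared norm is of exact order $a^2m^{1-s}$. Along the subsequence,
\[
na^2m^{1-s}\le c_3/h_0\le(c_3/c_1)\log d.
\]
So for small $c_3$, depending on $c_1$ but not on $t$, Lemma \ref{lm:fano} applies with $q=d-s+1$ and $l=m^{s-1}$. It bounds the minimax risk over $\cG_n$ below by $ca^2$, which we write as $c_2r_n$.

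For the oracle, (\ref{eq:local1}) with $h=\kappa h_0$ gives
\[
R_n(g,\kappa h_0)\le C\{a^2(m\kappa h_0)^{2\beta}+\kappa^{-s}r_n\}+o(r_n)\le Ca^2\big(t^{-\beta/s}+t^{-1/2}/c_3\big)+o(r_n),
\]
where the last term refers to $n\to\infty$ with $t$ fixed. For large $t$, and then large $n$, this is at most $ca^2/A$.

(b) Fix an integer $q\ge4$. Let $m$ be the least multiple of $q$ that is at least $(n/\log q)^{1/(2\beta+s)}$, and put $a=c_3m^{-\beta}$. Divide the $m^s$ products of $m$-intervals in the first $s$ coordinates into groups of size $q$. Choose one member $E$ from each group, and let $g$ be the sum of the corresponding functions $a\psi_E$. For small $c_3$, not depending on $q$, all such functions lie in $\cG$.

Changing the choice in one group changes $g$ by a function whose squared norm is of exact order $a^2m^{-s}\le c_3^2(\log q)/n$. For small $c_3$ and large $n$, Lemma \ref{lm:fano} therefore bounds the minimax risk over these functions below by
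\[
ca^2/q\ge cq^{-1}(\log q)^{2\beta/(2\beta+s)}r_n.
\]
On the other hand $P(T)\le1/(c_0q)$, so (\ref{eq:local1}) gives $R_n(g,\kappa h_0)\le Cr_n/q$. The constants do not depend on $q$, and taking $q$ large completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Under (\ref{eq:threshold}) we have $\eta\to0$. The three requirements of Definition 1, with $\delta=2\delta_n$, follow from Theorem \ref{th:select}, (\ref{eq:pointwise}) and (\ref{eq:oracle}) respectively.

If (\ref{eq:threshold}) fails, then $h_0\log d$ is bounded away from zero along a subsequence. Take $\kappa$ from Theorem \ref{th:lower}(a) with $A=2$. For any procedure there are then functions $g_n\in\cG$ with $b_n(g_n)=0$ and $E\|\hg-g_n\|^2\ge R_n(g_n,\kappa h_0)+c_2r_n/2$ for infinitely many $n$. So the third requirement fails.
\end{proof}

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
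\item Ausset, G., Cl\'emen\c{c}on, S. and Portier, F. (2020). Nearest neighbour based estimates of gradients: sharp nonasymptotic bounds and applications. arXiv:2006.15043.
\item Bertin, K. and Lecu\'e, G. (2008). Selection of variables and dimension reduction in high-dimensional non-parametric regression. \emph{Electron. J. Stat.} {\bf 2}, 1224--1241.
\item Buhrman, H. and de Wolf, R. (2002). Complexity measures and decision tree complexity: a survey. \emph{Theoret. Comput. Sci.} {\bf 288}, 21--43.
\item Cohen, A., Davenport, M. A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.} {\bf 13}, 819--834.
\item Comminges, L. and Dalalyan, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. \emph{Ann. Statist.} {\bf 40}, 2667--2696.
\item Erd\H{o}s, P. and Lov\'asz, L. (1975). Problems and results on 3-chromatic hypergraphs and some related questions. In \emph{Infinite and Finite Sets}, 609--627. North-Holland.
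\item Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} {\bf 19}, 293--325.
\item Jeong, S. and Ro\v{c}kov\'a, V. (2023). The art of BART: minimax optimality over nonhomogeneous smoothness in high dimension. \emph{J. Mach. Learn. Res.} {\bf 24}. arXiv:2008.06620.
\item Kleitman, D. J. and Winston, K. J. (1982). On the number of graphs without 4-cycles. \emph{Discrete Math.} {\bf 41}, 167--172.
\item Kuo, F. Y., Sloan, I. H., Wasilkowski, G. W. and Wo\'zniakowski, H. (2010). On decompositions of multivariate functions. \emph{Math. Comp.} {\bf 79}, 953--966.
\item Lafferty, J. and Wasserman, L. (2008). Rodeo: sparse, greedy nonparametric regression. \emph{Ann. Statist.} {\bf 36}, 28--63.
\item Miller, H. and Hall, P. (2010). Local polynomial regression and variable selection. \emph{IMS Collections} {\bf 6}, 216--233. Long version, arXiv:1006.3342.
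\item Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity} {\bf 4}, 301--313.
\item Ruppert, D. and Wand, M. P. (1994). Multivariate locally weighted least squares regression. \emph{Ann. Statist.} {\bf 22}, 1346--1370.
\item Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} {\bf 10}, 1040--1053.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} {\bf 12}, 389--434.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Xu, Z., Cai, Y. and Tan, Y. S. (2026). On stopping rules and spatial adaptation for CART. arXiv:2608.15649.
\item Xu, Z., Ghosh, S. and Tan, Y. S. (2026). On the statistical optimality of optimal decision trees. arXiv:2603.05340.
\item Yang, Y. and Tokdar, S. T. (2015). Minimax-optimal nonparametric regression in high dimensions. \emph{Ann. Statist.} {\bf 43}, 652--674.
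\end{list}
\endgroup

\end{document}
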